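# A sharp similarity threshold for removing mixed noises

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how often the patches of an image must repeat for one noisy copy to replace clean training data. The noise is a fixed, known mixture of Gaussian noise (σ > 0) and random impulse noise (0 ≤ p < 1). The benchmark is the best d × d sliding window filter, chosen with knowledge of the clean image. Suppose that the patches of side 3d − 2 occur at least r times in harmonic mean, and that the image has side at least rd. We prove that the minimax excess mean square error over the benchmark, in the worst case over image sizes, tends to zero if and only if r/(d log d) → ∞. For a fixed finite scale of equally spaced grey levels, the condition is r/d → ∞. If the benchmark faces a slightly larger impulse probability, then r → ∞ suffices, uniformly in d. The filter attaining the threshold uses an exhaustive search. A greedy version needs one more logarithmic factor and spatially spread copies, but allows approximate similarity.

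## 1 Introduction

An image is an array $u=\{u(i):i\in I\}$, where $I=(\mathbb Z/N\mathbb Z)^2$ has $n=N^2$ pixels. Its grey values lie in a set $G$. We treat the *continuous case* $G=[0,1]$ and the *discrete case* $G=\{0,1/q,\dots,1\}$, where $q\ge1$ is fixed. The observed values $v(i)$ are independent, and $v(i)$ has density $w(\cdot\,|\,u(i))$, where

$$w(y|x)=(1-p)\varphi_\sigma(y-x)+p\,\mathbf 1_{[0,1]}(y).\tag{1}$$

Here $\varphi_\sigma$ is the centered Gaussian density with standard deviation $\sigma>0$, and $p\in[0,1)$ is the impulse probability. Both are known and fixed. Pure Gaussian noise is included.

The non-local means filter [2] removes Gaussian noise by averaging over similar patches. Li, Liu, Xu and Luo [1] combined it with the trilateral filter [3] to remove mixed noises. They justified it by a *similarity principle*: under Gaussian noise, a weighted mean over the set $I_i$ of patches truly similar to the patch at $i$ converges to $u(i)$ as $|I_i|\to\infty$. They also predicted that a degree of similarity should govern the quality of restoration. Hu, Li and Liu [4] obtained convergence rates and supported this prediction by experiments. However, $I_i$ is defined by the clean image, so these theorems do not say how many similar patches an actual filter needs. Risk bounds for the actual non-local means filter are known for cartoon images and periodic textures [5, 6].

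A natural benchmark is the best window filter designed from clean patches [7]. Whether an image's own patches can replace external data has been studied empirically [8]. Universal denoisers [9, 10] reach this benchmark on all signals, but their guarantees need a sample size exponential in the number of pixels of the window. Empirical Bayes bounds for Gaussian mixtures [11, 12] can exploit a small number of distinct patches, but deteriorate exponentially with the dimension. The sharp high-dimensional rates of [13] concern a fixed number of components. Learning a mixture of axis-aligned Gaussians in total variation takes, up to logarithms, a number of samples per component proportional to the dimension [14]. This suggests that about $d^2$ copies of each $d\times d$ patch are needed.

In this article, we show that the right number is $d\log d$ in the continuous case and $d$ in the discrete case, when copies are counted for patches of side $3d-2$. The image is deterministic and the number of distinct patches is unrestricted. No smoothness or separation between patches is assumed, and the filter is not told which patches are similar.

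The reason for the threshold is as follows. With $r$ copies, a learned dictionary loses about $d^2(\log r)/r$ in log-likelihood per patch, or $d^2/r$ in the discrete case. The noise already makes this log-likelihood fluctuate by order $d$. We prove that a loss of smaller order is harmless, and that a loss of the same order can defeat every filter.

Section 2 states the results. Section 3 constructs the filter and proves the upper bounds. Section 4 proves the lower bound, and Section 5 concludes.

## 2 Window filters and the similarity threshold

### 2.1 The best window filter

Let $d\ge3$ be odd, let $J$ be the centered $d\times d$ square, and put

$$W=J+J,\qquad V=W+J,\qquad m=|W|\le4d^2.$$

The squares $W$ and $V$ have sides $2d-1$ and $3d-2$. We write $u(i+J)=(u(i+k):k\in J)$, and similarly for other windows. The error of a filter $\hat u=\hat u(v)$ is

$$\mathrm{MSE}(\hat u,u)=\frac1n\sum_{i\in I}\mathbb E(\hat u(i)-u(i))^2.$$

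The benchmark is

$$O_d(u)=\inf_F\frac1n\sum_{i\in I}\mathbb E\big(F(v(i+J))-u(i)\big)^2,\tag{2}$$

where the infimum is over all measurable $F:\mathbb R^J\to[0,1]$. The function $F$ may depend on $u$. Thus (2) covers every translation-invariant filter with receptive field $J$, including a convolutional network trained on the clean image. We denote by $O_d^\eta(u)$ the same quantity with impulse probability $p+\eta(1-p)$.

Constants $C,C_0,C_1,\dots$ depend only on $\sigma,p,G$, and logarithms are natural. For $x,x'\in[0,1]$ we have

$$\mathrm{KL}\big(w(\cdot|x)\,\|\,w(\cdot|x')\big)\le\frac{(x-x')^2}{2\sigma^2},\qquad \chi^2\big(w(\cdot|x)\,\|\,w(\cdot|x')\big)\le e^{1/\sigma^2},\qquad |\partial_x\log w(y|x)|\le\frac{|y|+1}{\sigma^2}.\tag{3}$$

The first two bounds follow from the Gaussian case, since adding impulses cannot increase a divergence. The third follows by differentiation.

### 2.2 Similarity assumption and similarity threshold

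As in [1], two noisy patches are similar if they have the same law. Accordingly, let
$$I_i=\{j\in I:u(j+V)=u(i+V)\},$$
and let $r\ge3$ be an integer.

**Assumption 1** (Similarity of degree $r$). The harmonic mean of the numbers $|I_i|$, $i\in I$, is at least $r$.

Since $\sum_i1/|I_i|$ counts the distinct patches $u(i+V)$, this says that there are at most $n/r$ of them. Define the minimax excess error

$$R(d,r)=\sup_{N\ge rd}\ \inf_{\hat u}\ \sup_u\ \{\mathrm{MSE}(\hat u,u)-O_d(u)\},$$

where $u$ ranges over the $G$-valued $N\times N$ images satisfying Assumption 1. The infimum is over all filters, local or not.

**Theorem 1** (Similarity threshold). *Along any sequence of pairs $(d,r)$,*

$$R(d,r)\to0\iff\begin{cases}r/(d\log d)\to\infty&\text{in the continuous case,}\\ r/d\to\infty&\text{in the discrete case.}\end{cases}$$

This follows from the next two theorems. Put $L=\log r$ in the continuous case, and $L=\log(2+r/d^2)$ in the discrete case.

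**Theorem 2** (Upper bound). *Let $N\ge rd$ and $0<\eta\le1$. There is a filter such that every image satisfying Assumption 1 has*

$$\mathrm{MSE}(\hat u,u)\le\min\{O_d(u)+C\eta d,\ O_d^\eta(u)\}+C\Big(\frac{L}{\eta r}\Big)^{1/4}.\tag{4}$$

For fixed $\eta$, the excess over $O_d^\eta(u)$ is therefore at most $o(1)$ as $r\to\infty$, uniformly in $d$ and $N\ge rd$.

**Theorem 3** (Lower bound). *For every $B\ge1$ there is $c>0$, depending on $B,\sigma,p,G$, such that $R(d,r)\ge c$ for all sufficiently large $d$, provided that $r\le Bd\log d$ in the continuous case, or $r\le Bd$ in the discrete case.*

*Proof of Theorem 1.* The constant images $0$ and $1$ have $O_d=0$, and their noisy versions have equivalent laws. Hence $R(d,r)>0$ for each fixed pair.

If $dL/r\le1$, take $\eta=d^{-1}(dL/r)^{1/5}$ in (4). This gives
$$R(d,r)\le C(dL/r)^{1/5}.\tag{5}$$
The condition in Theorem 1 implies $dL/r\to0$, so it is sufficient.

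If the condition fails, the relevant ratio is bounded along a subsequence. Along a further subsequence, either $(d,r)$ is constant, or $d\to\infty$ and Theorem 3 applies. In both cases $R(d,r)$ stays away from zero. ∎

## 3 A dictionary filter for removing mixed noises

### 3.1 Weighted means over a dictionary

Write $u_j=u(j+W)$ and $v_j=v(j+W)$. A *dictionary* is a finitely supported probability law $\pi$ on $[0,1]^W$. Put

$$P_x(y)=\prod_{l\in W}w(y_l|x_l),\qquad g_\pi=\sum_x\pi(x)P_x.$$

Let $\pi^*$ be the empirical law of the clean patches $u_j$, and let $f=g_{\pi^*}$. Then $f$ is the average of the densities of the $v_j$.

Given $S\subset J$, order $W$ by listing first $W\setminus S$ and then $S$, each lexicographically. For $k\in S$, define the weighted mean

$$\hat x_k^{\pi,S}(y)=\frac{\sum_x\pi(x)\,x_k\prod_{l\le k}w(y_l|x_l)}{\sum_x\pi(x)\prod_{l\le k}w(y_l|x_l)}.\tag{6}$$

When $p>0$, the cost $-\log w(y_l|x_l)$ saturates for $y_l\in[0,1]$ far from $x_l$. It plays the role of the impulse controlled norm of [1].

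Let $S$ contain each point of $J$ independently with probability $\eta$. The *dictionary filter* is

$$\hat u^\pi(i)=\frac1{\eta d^2}\,\mathbb E_S\sum_{k\in S}\hat x_k^{\pi,S}(v_{i-k}).\tag{7}$$

Since $\mathbb E|S|=\eta d^2$, this is a convex combination of the means (6). Each mean ignores some pixels, a device familiar from self-supervised denoising [19]. Here its purpose is to let us apply the chain rule to the likelihood.

**Proposition 1.** *Let $N\ge3d$ and let $u$ be any image. Let $\mathcal P$ be a fixed finite family of dictionaries, and let $\hat\pi\in\mathcal P$ be chosen using $v$. Suppose that $\varepsilon>0$ satisfies*

$$\frac{\log|\mathcal P|}{n}+\frac1{2nm}\,\mathbb E\sum_{j\in I}\log\frac{f(v_j)}{g_{\hat\pi}(v_j)}\le\varepsilon.\tag{8}$$

*Then*
$$\mathrm{MSE}(\hat u^{\hat\pi},u)\le\min\{O_d(u)+C\eta d,\ O_d^\eta(u)\}+C(\varepsilon/\eta)^{1/4}.$$

For the proof, we need a lemma about one pixel. For a law $\nu$ on $[0,1]$, put
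$$w_\nu(y)=\int w(y|x)\,\nu(dx),\qquad a_\nu(y)=\int x\,w(y|x)\,\nu(dx),\qquad \beta_\nu=a_\nu/w_\nu.$$
Thus $\beta_\nu$ is the posterior mean. Sharper inequalities of the following kind are known for Gaussian noise [11, 15].

**Lemma 1.** *For all laws $\nu,\nu'$ on $[0,1]$ and all $0<\lambda\le1$,*
$$\int\sqrt{w_\nu w_{\nu'}}\;e^{\lambda|\beta_\nu-\beta_{\nu'}|}\,dy\le\exp(C_1\lambda^{4/3}).$$

*Proof.* Put $h^2=1-\int\sqrt{w_\nu w_{\nu'}}$ and $D=\varphi_\sigma*(\nu-\nu')$. Since $w_\nu-w_{\nu'}=(1-p)D$, the Cauchy–Schwarz inequality gives $\|D\|_1\le Ch$. Put
$$D_1(y)=\int x\varphi_\sigma(y-x)\,(\nu-\nu')(dx)=yD(y)+\sigma^2D'(y).$$
Both $\int y^2|D|$ and $\|D''\|_1$ are at most $C$. Hence $\|yD\|_1\le C\|D\|_1^{1/2}$. Taylor's formula gives $\|D'\|_1\le2\|D\|_1/s+s\|D''\|_1/2$ for every $s>0$. It follows that $\|D_1\|_1\le Ch^{1/2}$. Moreover,
$$a_\nu-a_{\nu'}=(1-p)D_1+p\mathbf 1_{[0,1]}\int D_1,$$
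so $\|a_\nu-a_{\nu'}\|_1\le Ch^{1/2}$.

The identity $(\beta_\nu-\beta_{\nu'})w_\nu=a_\nu-a_{\nu'}-\beta_{\nu'}(w_\nu-w_{\nu'})$ and its symmetric version now give
$$\int|\beta_\nu-\beta_{\nu'}|\max(w_\nu,w_{\nu'})\le\|a_\nu-a_{\nu'}\|_1+\|w_\nu-w_{\nu'}\|_1\le Ch^{1/2}.$$
As $e^t\le1+2t$ on $[0,1]$, the integral in the lemma is at most $1-h^2+C\lambda h^{1/2}$. Maximizing over $h$ bounds this by $1+C_1\lambda^{4/3}$. ∎

We also use Finner's generalized Hölder inequality [17]. If nonnegative variables $Z_j$ are functions of independent coordinates, and each coordinate enters at most $m$ of them, then
$$\mathbb E\prod_jZ_j^{1/m}\le\prod_j(\mathbb EZ_j)^{1/m}.\tag{9}$$
The first step below adapts the likelihood argument of Barron and Cover [16]. Han and Zhang [18] use a related decoupling, by the Brascamp–Lieb inequality, for dependent scalar observations.

*Proof of Proposition 1.* We may assume $\varepsilon\le\eta$, since the error is at most 1.

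*Step 1: replacing $\hat\pi$ by $\pi^*$.* Fix $S$ and $0<\lambda\le1$. Put $\Delta_k^\pi=|\hat x_k^{\pi,S}-\hat x_k^{\pi^*,S}|$ and

$$\psi_\pi(y)=\sqrt{\frac{g_\pi(y)}{f(y)}}\,\exp\Big(\lambda\sum_{k\in S}\Delta_k^\pi(y)-C_1\lambda^{4/3}|S|\Big).$$

Under $g_\pi$, the density of $y_k$ given the preceding coordinates is $w_\nu$, where $\nu$ is the posterior law of $x_k$ given those coordinates. For $k\in S$ we also have $\hat x_k^{\pi,S}(y)=\beta_\nu(y_k)$. The same holds for $\pi^*$. Integrate the coordinates in reverse order, using Lemma 1 on $S$ and Cauchy–Schwarz elsewhere. This gives $\int\psi_\pi f\le1$.

Each pixel lies in $m$ patches $v_j$. By (9) and the arithmetic–geometric mean inequality,
$$\mathbb E\prod_j\psi_\pi(v_j)^{1/m}\le\Big(\frac1n\sum_j\mathbb E\psi_\pi(v_j)\Big)^{n/m}=\Big(\int\psi_\pi f\Big)^{n/m}\le1.$$
Summing over $\pi\in\mathcal P$ and applying Jensen's inequality, we get
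$$\mathbb E\sum_j\log\psi_{\hat\pi}(v_j)\le m\log|\mathcal P|.$$
With (8), this yields
$$\lambda\,\mathbb E\sum_j\sum_{k\in S}\Delta_k^{\hat\pi}(v_j)\le C_1\lambda^{4/3}n|S|+nm\varepsilon.$$
Average over $S$ and choose $\lambda=(\varepsilon/\eta)^{3/4}$. Then

$$\frac1{n\eta d^2}\,\mathbb E_S\mathbb E\sum_j\sum_{k\in S}\Delta_k^{\hat\pi}(v_j)\le C_1\lambda^{1/3}+\frac{4\varepsilon}{\lambda\eta}\le C(\varepsilon/\eta)^{1/4}.\tag{10}$$

Let $X\sim\pi^*$, and let $Y$ have density $P_X$ given $X$. The squared loss is convex and 2-Lipschitz on $[0,1]$. Therefore (7) and (10) give

$$\mathrm{MSE}(\hat u^{\hat\pi},u)\le\frac1{d^2}\sum_{k\in J}\mathbb E\big[(\hat x_k^{\pi^*,S}(Y)-X_k)^2\,\big|\,k\in S\big]+C(\varepsilon/\eta)^{1/4}.\tag{11}$$

*Step 2: comparison with a window filter.* Fix $k$ and condition on $k\in S$. For each $S$, the mean $\hat x_k^{\pi^*,S}(Y)$ is the conditional expectation of $X_k$ given a set of coordinates containing all those outside $S\setminus\{k\}$. Its error is thus no larger than that of any randomized rule which ignores the observations in $S\setminus\{k\}$.

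Take any $F$ as in (2). Replace the ignored observations by independent draws from $w(\cdot|0)$, and apply $F$ to the coordinates in $k+J\subset W$. Given $X$, and averaging over $S$, these $d^2$ coordinates are independent. Each has density either $w(\cdot|X_l)$ or
$$(1-\eta)w(\cdot|X_l)+\eta w(\cdot|0).$$
By (3), the $\chi^2$ divergence of the second density from the first is at most $C\eta^2$. The total Kullback–Leibler divergence is therefore at most $C\eta^2d^2$. By Pinsker's inequality, the replacement changes the error of $F$ by at most $C\eta d$. Without replacement, this error is the average in (2). Hence each expectation in (11) is at most $O_d(u)+C\eta d$.

Alternatively, replace the ignored observations by uniform impulses. Also replace each coordinate of $k+J$ outside $J\setminus\{k\}$ by an impulse, independently with probability $\eta$. The resulting window has exactly the noise (1) with impulse probability $p+\eta(1-p)$. So each expectation in (11) is also at most $O_d^\eta(u)$. ∎

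### 3.2 Selection of the dictionary

Storing $n/r$ patches separately takes about $nd^2/r$ grey values, which is too many. As in the epitome model [20], we let patches overlap. A *block* is an array $z$ indexed by $V$, and it contains the $d^2$ patches $z(k+W)$, $k\in J$. The next lemma is a planar form of a first-occurrence argument from string compression [21].

**Lemma 2.** *Under Assumption 1, with $N\ge rd$, all the distinct patches $u_j$ are contained in at most $C_0n/(rd^2)$ blocks.*

*Proof.* Identify $I$ with $\{0,\dots,N-1\}^2$, ordered lexicographically. Let $Z$ be the set of positions $i$ at which the patch $u_i$ occurs for the first time. Cut the domain into $d\times d$ boxes, truncated at the edges. One block contains all patches centered in a given box, so it suffices to count the boxes meeting $Z$.

Call a box inner if all its points are at distance at least $d$ from the border. There are at most $CN/d\le Cn/(rd^2)$ other boxes. Let $Z_0$ be the part of $Z$ in inner boxes.

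We claim that the patches $u(a+V)$, $a\in Z_0+J$, are distinct. Otherwise, two of them agree at positions $i+t<i'+t'$, with $i,i'\in Z_0$ and $t,t'\in J$. Since $W-t'\subset V$, we get $u_{i+t-t'}=u_{i'}$. The point $i+t-t'$ lies in the domain without wrapping around, and it precedes $i'$. This contradicts $i'\in Z$.

Hence $|Z_0+J|\le n/r$. Choose one point $i\in Z$ in each inner box meeting $Z$. The squares $i+J$ cover each pixel at most four times, so there are at most $4n/(rd^2)$ such boxes. ∎

Let $A=G$ in the discrete case, and $A=\{0,1/r,\dots,1\}$ in the continuous case. Let $u^\circ$ be the image $u$ rounded to $A$.

*Proof of Theorem 2.* Take $C_0\ge1$, and put $Q=\lceil r/d^2\rceil$ and $T=\lceil C_0n/(rd^2)\rceil$. Form a dictionary as follows. Choose $T$ blocks in $A^V$, give their $Td^2$ patches nonnegative integer weights with sum between $1$ and $2Qn/r$, and normalize. Let $\mathcal P$ be the family of all these dictionaries.

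We have $n/r\le Td^2\le Cn/r$. The bound $\binom{a+b}{b}\le(e(1+a/b))^b$ for the number of weightings gives
$$\log|\mathcal P|\le9Td^2\log|A|+Td^2\log\big(e(1+2Q)\big)\le CnL/r.$$

Let $\hat\pi$ maximize $\sum_j\log g_\pi(v_j)$ over $\mathcal P$. To construct a competitor $\pi^\circ$, round the blocks of Lemma 2 to $A$. If a patch $x$ occurs $n_x$ times among the $u_j$, give one occurrence of it in these blocks the weight $\lceil Qn_x/r\rceil$. There are at most $n/r$ distinct patches, so the total weight is at most $(Q+1)n/r$. Consequently $\pi^\circ\in\mathcal P$ and
$$g_{\pi^\circ}\ge\frac{Q}{Q+1}\cdot\frac1n\sum_jP_{u_j^\circ}.$$
By the choice of $\hat\pi$, convexity of KL, and (3),
$$\frac1n\,\mathbb E\sum_j\log\frac{f(v_j)}{g_{\hat\pi}(v_j)}\le\mathrm{KL}(f\|g_{\pi^\circ})\le\frac1Q+\frac{m}{2\sigma^2r^2}\le\frac{Cm}{r}.$$
Thus (8) holds with $\varepsilon=CL/r$, and Proposition 1 gives (4). ∎

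### 3.3 Approximate similarity and a greedy selection

Patches of natural images repeat only approximately. Call a partition of $I$ *$r$-spread* if every translate of $J$ contains at most a fraction $1/r$ of each class. This holds, for example, if each class consists of at least $r$ centers of disjoint $d\times d$ squares. With $c(i)$ the class of $i$, define the *dissimilarity* of the partition by
$$\delta=\frac1{nm}\sum_{i\in I}\frac1{|c(i)|}\sum_{j\in c(i)}\|u_i-u_j\|^2.$$

The existence of such a partition implies $rd^2\le n$. Put
$$\theta=\min(1,d/\sqrt r),\qquad \lambda=\theta rd^2/n\le1,\qquad T=\lceil(\log r)/\lambda\rceil.$$
Let $\pi_z$ be the uniform law on the $d^2$ patches of a block $z$. Starting from the point mass $\pi_0$ at the zero patch, define
$$\pi_{t+1}=\frac{\pi_t+\lambda\pi_z}{1+\lambda},$$
where $z\in A^V$ maximizes $\sum_j\log g_{\pi_{t+1}}(v_j)$. This is a variant of the greedy mixture fitting of Li and Barron [22]. It does not use the partition.

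**Theorem 4.** *Let $N\ge3d$, and suppose that $u$ has an $r$-spread partition with dissimilarity $\delta$. Then, for $0<\eta\le1$, the filter $\hat u^{\pi_T}$ satisfies the conclusion of Proposition 1 with*
$$\varepsilon=\delta+(\log r)(\log|A|)\Big(\frac1r+\frac1{d\sqrt r}\Big).$$
*It can be computed with $n^2|A|^{O(d^2)}$ arithmetic operations and evaluations of elementary functions.*

Choosing $\eta$ as in (5), with $\varepsilon$ in place of $L/r$, bounds the excess over $O_d(u)$ by $C(d\varepsilon)^{1/5}$. In the discrete case this tends to zero if $d\delta\to0$ and $r/(d\log d)\to\infty$, and the cost is polynomial in $n$ when $d^2=O(\log n)$. In the continuous case, $d\delta\to0$ and $r/(d\log^2d)\to\infty$ suffice for the error bound to vanish.

*Proof.* Put $P_j=P_{u_j^\circ}$, and let $\bar P_c$ be the geometric mean of the $P_j$, $j\in c$. The function $\bar f=n^{-1}\sum_j\bar P_{c(j)}$ has integral at most 1. The log-sum inequality and (3) give
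$$\int f\log\frac f{\bar f}\le\frac1n\sum_i\frac1{|c(i)|}\sum_{j\in c(i)}\mathrm{KL}(P_{u_i}\|P_j)\le Cm(\delta+r^{-2}).\tag{12}$$

Put $g=g_{\pi_t}$, and evaluate all functions at a fixed point $y$. The numbers $s_j=\theta r\bar P_{c(j)}/(n\bar f)$ are constant on classes and have sum $\theta r$. Hence $s=\sum_{j\in a+J}s_j\le\theta$ for every $a\in I$. Jensen's inequality, with weights $1-s$ and $s_j$, gives
$$\log\Big(1+\frac{\lambda}{d^2g}\sum_{j\in a+J}P_j\Big)\ge(1-s)\log\frac1{1-s}+\sum_{j\in a+J}s_j\log\frac{P_j\,\bar f}{\bar P_{c(j)}\,g}.$$
The first term on the right, taken as zero when $s=1$, is at least $(1-\theta)s$. Average over $a\in I$. Since $\sum_js_j\log(P_j/\bar P_{c(j)})=0$, the average is at least $\lambda(1-\theta+\log(\bar f/g))$.

Normalizing by $1+\lambda$ costs at most $\lambda$. So the candidate blocks $u^\circ(a+V)$ increase $\log g(y)$, on average over $a$, by at least $\lambda(\log(\bar f/g)(y)-\theta)$. Put $D_t=n^{-1}\sum_j\log(\bar f/g_{\pi_t})(v_j)$. The greedy choice then gives
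$$D_{t+1}-\theta\le(1-\lambda)(D_t-\theta).$$
As $\mathbb ED_0\le\mathrm{KL}(f\|g_{\pi_0})\le Cm$, we obtain $\mathbb ED_T\le\theta+Cm/r$.

The possible outputs form a family with
$$\log|\mathcal P|\le9Td^2\log|A|\le Cn(\log r)(\log|A|)/(\theta r).$$
Together with (12) and $\theta/m\le1/(d\sqrt r)$, this proves (8) with $C\varepsilon$ in place of $\varepsilon$. For the cost, note that $T\le Cn$, that each step examines $|A|^{|V|}$ blocks on $n$ patches, and that (7) involves $2^{d^2}$ sets $S$. ∎

## 4 Necessity of the similarity condition

We now prove Theorem 3. Since $R(d,r)$ is nonincreasing in $r$, we take $r=\lceil Bd\log d\rceil$ in the continuous case and $r=\lceil Bd\rceil$ in the discrete case. All limits are as $d\to\infty$.

### 4.1 A random family of images

Let $\mu$ be the uniform law on $G$. Put $\beta=\beta_\mu$ and $\iota(x,y)=\log(w(y|x)/w_\mu(y))$. For a pixel $X\sim\mu$ with noisy value $Y$, set
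$$H=\mathbb E\iota(X,Y),\qquad s^2=\operatorname{Var}\iota(X,Y),\qquad e_0=\mathbb E(X-\beta(Y))^2.$$
These numbers are finite by (3). They are positive because $w>0$ and $X,Y$ are dependent. On vectors, we apply $\beta$ coordinatewise and sum $\iota$ over the coordinates.

Fix $z\ge1$, to be chosen later. Let $\zeta$ be standard Gaussian and $\alpha=\mathbb P(\zeta>z)$. The Gaussian tail bound $\alpha\ge z\varphi_1(z)/(1+z^2)$ gives
$$\mathbb E(\zeta-z)^+=\varphi_1(z)-z\alpha\le\alpha/z.\tag{13}$$
Put
$$b=\lfloor d/4\rfloor,\qquad M=b^2,\qquad K=\lceil e^{MH+zsb}\rceil,\qquad T=\lceil\sqrt{rK}\rceil^2,\qquad N=4d\sqrt T.$$
Thus $rK\le T\le4rK$. This is the second-order scaling of channel coding [23], in which a known random codebook can be decoded with probability about $\alpha$.

Draw independent $b\times b$ codewords $\xi=(\xi_1,\dots,\xi_K)$ from $\mu^{\otimes M}$, and independent uniform labels $c_1,\dots,c_T\in\{1,\dots,K\}$. Cut $I$ into $T$ cells of side $4d$. Place the tile $X_t=\xi_{c_t}$ in the upper left corner of cell $t$, and give all other pixels the value 0. Let $Y_t$ be the noisy tile and $\mathbf Y=(Y_1,\dots,Y_T)$.

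A translate of $V$ meets at most one tile. Its content is determined by its position modulo $4d$ and by one label. Hence there are at most $16d^2K\le n/r$ distinct patches, and every such image satisfies Assumption 1. Also $N\ge rd$ for large $d$.

**Lemma 3.** *Averaging over these images,*
$$\mathbb EO_d(u)\le\frac{M}{16d^2}(1-\alpha)e_0+o(1).$$

*Proof.* We define a window filter depending on $\xi$. It selects the $b\times b$ square of its window with the largest mean. It returns 0 if this square misses the center or has mean below $(1+p)/4$. Otherwise, let $y$ be the content of the square. If exactly one codeword satisfies
$$\iota(\xi_c,y)\ge\log K+\log M,\tag{14}$$
the filter returns the corresponding pixel of that codeword. If not, it applies $\beta$ to the central observation.

Averaging over the image, the pixels of a given window are independent and uniformly sub-Gaussian. Their mean is $1/2$ on the tile and $p/2$ elsewhere.

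Suppose that the window contains a whole tile. Any other square exchanges at least $b$ tile pixels for background pixels. A sub-Gaussian tail bound and a union bound show that the tile is selected, with mean above $(1+p)/4$, except with probability $O(d^2e^{-b/C})$.

Suppose that it contains no whole tile. Since $2b-2\le(d-1)/2$, every square containing the center lies in the background. With the same bound on the failure probability, all these squares have mean below $(1+p)/4$.

Up to an error $o(1)$, the filter therefore returns 0 on the background and applies (14) to the correct $Y_t$ on each tile. For $c\ne c_t$ we have $\mathbb E[e^{\iota(\xi_c,Y_t)}\mid c_t,Y_t]=1$. By Markov's inequality, some wrong codeword passes (14) with probability at most $1/M$. The true codeword passes with probability $\alpha+o(1)$, by the central limit theorem. Finally, $\|X_t-\beta(Y_t)\|^2/M\to e_0$ in $L^1$. So the error per tile pixel is at most $(1-\alpha)e_0+o(1)$. ∎

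### 4.2 What the noisy image reveals

Let $\mathcal I$ be the mutual information between $\xi$ and $\mathbf Y$. The next estimate is the standard one from channel resolvability [24].

**Lemma 4.** *For large $d$, we have $\mathcal I/(KM)\le Cr\alpha/(zd)$, where $C$ does not depend on $z$.*

*Proof.* Given $\xi$, the $Y_t$ are independent and identically distributed. Comparing their law with the product of the densities $w_\mu$ gives
$$\mathcal I\le T\,\mathbb E\log\Big(\frac1K\sum_ce^{\iota(\xi_c,Y_1)}\Big).$$
Apply Jensen's inequality to the codewords with $c\ne c_1$. We get
$$\mathcal I\le T\,\mathbb E\log\big(1+e^{\iota(X_1,Y_1)}/K\big)\le T\big(\log2+\mathbb E(\iota(X_1,Y_1)-\log K)^+\big).$$
By the central limit theorem and boundedness of the normalized second moments, the last expectation is $sb(\mathbb E(\zeta-z)^++o(1))$. Now use (13), $T\le4rK$ and $M=b^2$. ∎

For estimates $\hat X_t=\hat X_t(\mathbf Y)\in[0,1]^M$, define the gain over the pixelwise rule $\beta$ by
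$$\Gamma=e_0-\frac1{TM}\sum_t\mathbb E\|X_t-\hat X_t\|^2.$$

**Lemma 5.** *Uniformly over all estimates:*

*(a) in both cases, $\Gamma\le\mathcal I/(2KM)$;*

*(b) in the continuous case, $\Gamma\le80\,\mathcal I/(KM\log r)+o(1)$.*

We use the Donsker–Varadhan inequality in the following form. For a bounded function $\Phi$, the mean $\mathbb E\Phi(\xi,U)$ is at most the mutual information between $\xi$ and $U$ plus $\log\mathbb E_0e^{\Phi(\xi,U)}$. Here $\mathbb E_0$ is the expectation under the product of the two marginal laws.

*Proof of (a).* Let $X\sim\mu^{\otimes M}$, with noisy version $Y$. For a fixed map $F:\mathbb R^M\to[0,1]^M$,
$$\|X-\beta(Y)\|^2-\|X-F(Y)\|^2=2\langle F(Y)-\beta(Y),X-\beta(Y)\rangle-\|F(Y)-\beta(Y)\|^2.\tag{15}$$
Given $Y$, the coordinates of $X$ are independent, lie in $[0,1]$, and have mean $\beta(Y)$. By Hoeffding's lemma, the exponential of twice (15) has expectation at most 1. Let $\gamma_F(x)$ be the conditional mean of (15) given $X=x$. Jensen's inequality gives $\mathbb Ee^{2\gamma_F(X)}\le1$.

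Fix $t$, put $U=(Y_{t'})_{t'\ne t}$, and write $\hat X_t=F_U(Y_t)$. The label and the noise of tile $t$ are independent of $(\xi,U)$. Its expected gain is thus $K^{-1}\mathbb E\sum_c\gamma_{F_U}(\xi_c)$. Apply the Donsker–Varadhan inequality with $\Phi=2\sum_c\gamma_{F_U}(\xi_c)$, for which $\mathbb E_0e^\Phi\le1$. The gain on the tile is at most $\mathcal I/(2K)$. Divide by $M$ and average over $t$. ∎

*Proof of (b).* We show that a gain on a tile nearly identifies its label. Averaging the identified tiles then recovers codewords so precisely that each costs order $M\log r$ in information.

*Step 1: from estimates to short lists.* Fix $a\in(0,1)$, and put
$$\rho_t(x)=\langle\hat X_t-\beta(Y_t),\,x-\beta(Y_t)\rangle.$$
By (15) and $\rho_t\le M$,
$$\Gamma\le6a+\frac2T\sum_t\mathbb P\big(\rho_t(X_t)\ge3aM\big).\tag{16}$$

In this proof, $x^\circ$ denotes rounding to the grid $\{0,\tau,\dots,1\}^M$, where $\tau\le a/2$ is a small constant depending on $a$. By (3) and the law of large numbers, we can choose $\tau$ so that, for each $t$, with probability $1-o(1)$,
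$$\sup_x|\iota(x,Y_t)-\iota(x^\circ,Y_t)|\le a^2M/4,\qquad \iota(X_t,Y_t)\ge\log K-a^2M/4.\tag{17}$$
Define
$$\Lambda_t=\{c:\ \rho_t(\xi_c^\circ)\ge2aM,\quad \iota(\xi_c^\circ,Y_t)\ge\log K-a^2M/2\}.$$
This list is determined by $\mathbf Y$ and the rounded codebook $\xi^\circ$. On the event (17), the inequality $\rho_t(X_t)\ge3aM$ implies $c_t\in\Lambda_t$.

On the same event, every $c\in\Lambda_t$ satisfies
$$\langle h-\beta(Y_t),\xi_c-\beta(Y_t)\rangle\ge aM,\qquad \iota(\xi_c,Y_t)\ge\log K-a^2M,\tag{18}$$
for the grid point $h=\hat X_t^\circ$.

Now fix any grid point $h$, and condition on $c_t$ and $Y_t=y$. The other codewords are still independent with law $\mu^{\otimes M}$. The measure $e^{\iota(x,y)}\mu^{\otimes M}(dx)$ is a product law with mean $\beta(y)$. Under it, the first inequality in (18) has probability at most $e^{-2a^2M}$, by Hoeffding's inequality. Changing measure, each wrong codeword satisfies (18) with probability at most
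$$K^{-1}e^{a^2M}e^{-2a^2M}=K^{-1}e^{-a^2M}.$$
The probability that at least $M$ wrong codewords satisfy (18) is therefore at most $e^{-a^2M^2}$. A union bound over the $(1+1/\tau)^M$ grid points shows that $|\Lambda_t|\le M$ with probability $1-o(1)$.

Call tile $t$ *decoded* if $c_t\in\Lambda_t$ and $|\Lambda_t|\le M$. Let $\kappa$ be the expected fraction of decoded tiles. Then (16) gives
$$\Gamma\le6a+2\kappa+o(1).\tag{19}$$

*Step 2: from short lists to precise codewords.* Let $Z$ consist of $\xi^\circ$ and one integer for each tile. This integer is the rank of $c_t$ in $\Lambda_t$ if the tile is decoded, and 0 otherwise. Since $r\log(M+1)=o(M)$, the entropy of $Z$ is at most
$$KM\log(1+1/\tau)+T\log(M+1)=O_a(KM).\tag{20}$$
The pair $(\mathbf Y,Z)$ determines the set $D_c$ of decoded tiles with label $c$, for every $c$.

Put $\tilde Y_t=(Y_t-p/2)/(1-p)$, coordinatewise. Given $\xi$ and the labels, the coordinates of all the vectors $\tilde Y_t-X_t$ are independent, centered and uniformly sub-Gaussian. Let $\hat\xi_c$ be the mean of the $\tilde Y_t$ over $D_c$, or 0 if $D_c$ is empty.

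Let $n_c$ be the number of tiles with label $c$. Call $c$ *regular* if $n_c\le8r$ and every set $D$ of tiles with label $c$ satisfies
$$\Big\|\sum_{t\in D}(\tilde Y_t-\xi_c)\Big\|^2\le C_2M|D|.$$
For $C_2$ large, this inequality fails for a fixed $D$ with conditional probability at most $e^{-M}$, by the exponential moment bound for squared sub-Gaussian variables. The variable $n_c$ is binomial with mean at most $4r$. Hence $c$ is irregular with probability at most
$$\mathbb P(n_c>8r)+2^{8r}e^{-M}=o(1).$$
Since $\mathbb En_c^2=O(r^2)$, Cauchy–Schwarz shows that the expected fraction of tiles with irregular labels is $o(1)$.

Let $K_1$ count the labels for which
$$\|\hat\xi_c-\xi_c\|^2\le C_2M/\sqrt r.\tag{21}$$
Every regular label with $|D_c|\ge\sqrt r$ satisfies (21). Thus the regular labels account for at most $8rK_1+K\sqrt r$ decoded tiles, and
$$\kappa\le8\,\mathbb EK_1/K+o(1).\tag{22}$$

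*Step 3: the information cost.* The ball in (21) has volume at most $(2\pi eC_2/\sqrt r)^{M/2}$, which is at most $r^{-M/5}$ for large $d$. Suppose that $\xi$ were independent of $(\mathbf Y,Z)$. Given this pair, the events (21) would be independent, each with probability at most $r^{-M/5}$. Therefore $\mathbb E_0r^{MK_1/5}\le2^K$. The Donsker–Varadhan inequality and (20) give
$$\frac{M\log r}{5}\,\mathbb EK_1\le\mathcal I+O_a(KM).$$
Combining this with (19) and (22), we obtain
$$\Gamma\le6a+\frac{80\,\mathcal I}{KM\log r}+o(1).$$
None of the error terms depends on the estimates. Since $a$ is arbitrary, (b) follows. ∎

*Proof of Theorem 3.* Consider any filter, clipped to $[0,1]$. The background observations are independent of the tiles, so we may condition on them and apply Lemma 5. Use part (a) in the discrete case, and part (b) with $\log r\ge\log d$ in the continuous case. Lemma 4 then gives
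$$\Gamma\le CB\alpha/z+o(1).$$
Choose $z$ so large that $CB/z\le e_0/2$. Counting only the errors on tiles and using Lemma 3, we find
$$\mathbb E\big[\mathrm{MSE}(\hat u,u)-O_d(u)\big]\ge\frac{M}{16d^2}(\alpha e_0-\Gamma)-o(1)\ge\frac{\alpha e_0}{512}-o(1),$$
uniformly over filters. Every image in the average satisfies Assumption 1, so $R(d,r)$ obeys the same lower bound. This completes the proof. ∎

## 5 Conclusions

For a known mixture of Gaussian and impulse noises, we have found the degree of similarity at which one noisy image suffices to match every $d\times d$ window filter designed from the clean image. In the minimax setting of Section 2, the number of copies of the patches of side $3d-2$ must grow faster than $d\log d$ for continuous grey values, and faster than $d$ for a fixed finite grey scale. Both conditions are necessary and sufficient. The lower bound holds for all filters and uses images with $\log n$ of order $d^2$.

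The results are theoretical. The filter of Theorem 2 requires an exhaustive search, and the greedy version still has a cost exponential in $d^2$. We do not claim that the exponent $1/5$ in (5) is optimal. We also do not know whether the threshold remains the same when similarity is assumed only for patches of side exactly $d$.
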